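\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xl}{\mathbf{X}_\lambda}
\newcommand{\Xo}{\mathbf{X}_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{Stability of Maximal Solutions of\\ Sparse Analysis Regularization}
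\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the analysis-Lasso has several solutions, the barrier path of Barbara,
Jourani and Vaiter converges to one of maximal support, the analytic center.
We compare its Lipschitz constant in the observations with the Lipschitz
constant $L$ of the solution set itself, for matrices whose longest column has
unit norm. For the identity dictionary, $n$ unknowns and rank $r\ge2$, we prove
the bound $n^{2r}L^{r-1}$ and show that the exponent $r-1$ cannot be lowered.
The analytic center can be exponentially unstable while $L=O(\sqrt n)$. So can
every rule that obtains maximal solutions as the unique minimizers of a
symmetric quasiconvex penalty independent of the matrix. For this dictionary the
loss can be avoided: some maximal solution has every entry at least $1/(2n)$
times its largest possible magnitude, and has Lipschitz constant at most
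$\min(3\sqrt n\,L^2,\,C_nL)$. For general dictionaries with $p$ atoms, we give
examples with $L=O(\sqrt p)$ in which any such guarantee with a ratio above
$2^{-(p-3)/8}$ forces an arbitrarily large Lipschitz constant.
\end{abstract}

\noindent\textbf{Key words.} Lasso, analysis sparsity, maximal support, analytic
center, Lipschitz selection

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C31, 49J53

\section{Introduction}

Suppose that a signal $x_0\in\R^n$ is measured through a known matrix $\Phi$, so
that one holds only
\[
  y=\Phi x_0+w\in\R^q ,
\]
with $w$ an unknown perturbation. If $\Phi$ is not injective, a prior is needed.
A standard one asks that the correlations $D^*x$ of the signal with the $p$
atoms of a dictionary $D\in\R^{n\times p}$ be sparse. It leads to the
analysis-Lasso
\begin{equation}\label{eq:p}
  \Xl(y)=\Argmin_{x\in\R^n}\ \tfrac12\norm{y-\Phi x}^2+\lambda\norm{D^*x}_1 ,
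\end{equation}
and, for exact measurements $b\in\Img\Phi$, to
\begin{equation}\label{eq:p0}
  \Xo(b)=\Argmin_{x\in\R^n}\ \norm{D^*x}_1\quad\text{subject to}\quad\Phi x=b .
\end{equation}
Here and below, $\norm{\cdot}$ is the Euclidean norm. The choice $D=\Id$ gives
the Lasso and Basis Pursuit.

Conditions for uniqueness are well understood~\cite{Tib,AT}. Barbara, Jourani
and Vaiter~\cite{BJV} studied what happens when they fail. They proved that the
solutions for which $D^*x$ has the largest support, called \emph{maximal
solutions}, form the relative interior of $\Xl(y)$. They also proved that the
logarithmic barrier path converges to one of them, the analytic center, and they
pointed to concave gauges~\cite{Bar} as a source of other barriers. Dupuis and
Vaiter~\cite{DV} then used maximal solutions to describe the whole solution set.

These results concern a fixed $y$. Since $y$ is noisy, one also wants the
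selected solution to move little when $y$ does. The set $\Xl(y)$ is Lipschitz in
$y$ for the Hausdorff distance. This follows from the sensitivity theory of
linear programs~\cite{MS}; see~\cite{YYZ} for a recent and more general
treatment, and~\cite{BBH} for the case of a unique solution. We ask how much of
this stability survives the choice of a maximal solution.

The closest earlier result is due to Holder, Sturm and Zhang~\cite{HSZ}, who
showed that the analytic center of the optimal face of a linear program has
uniformly bounded derivatives in the right-hand side. The classical estimate for
such derivatives~\cite{Ste,BT} is the largest norm of the inverse of a basis
submatrix. That quantity is not controlled by the stability of the solution set
(see the end of Section~\ref{sec:map}). In another context, Afek, Mansour and
Ostfeld~\cite{AMO} showed that max-min fair rates in a network can be
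exponentially sensitive, and our first example is a cascade in the same spirit.
We are not aware of an earlier comparison between the Lipschitz constant of a
maximal solution and that of the solution set.

\section{Contributions}

Throughout, $\lambda>0$ is fixed, and \textbf{we assume that
$\Ker D^*\cap\Ker\Phi=\{0\}$ and that the longest column of $\Phi$ has norm
one}. The first hypothesis is that of~\cite{BJV}. It makes $\Xl(y)$ a nonempty
polytope, on which no entry of $D^*x$ takes both signs. The second only fixes
the scale. With $d_H$ the Hausdorff distance, we write
\[
  L=\sup_{y\ne y'}\frac{d_H(\Xl(y),\Xl(y'))}{\norm{y-y'}}<\infty .
\]
The Lipschitz constants in the theorems below are all taken over the whole of
$\R^q$.

The support of a maximal solution is useful only if its nonzero entries can be
told apart from zero. We quantify this as follows.

\begin{definition}
A \emph{selection} is a map $\sigma:\R^q\to\R^n$ with $\sigma(y)\in\Xl(y)$ for
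all $y$. It is \emph{maximal} if every $\sigma(y)$ is a maximal solution. It has
\emph{margin} $\theta>0$ if
\[
  |(D^*\sigma(y))_i|\ \ge\ \theta\max_{x\in\Xl(y)}|(D^*x)_i|
  \qquad\text{for all $y$ and all $i$.}
\]
\end{definition}

A selection with a margin is maximal. The \emph{analytic center} $\bar x(y)$
maximizes $\sum_{i\in I}\ln|(D^*x)_i|$ over $\Xl(y)$, where $I$ is the maximal
support. Its optimality condition is
$\sum_{i\in I}|(D^*x)_i|/|(D^*\bar x)_i|=|I|$ for all $x\in\Xl(y)$, so $\bar x$
has margin $1/p$.

Section~\ref{sec:map} collects some facts on the map $\Xl$. In
Section~\ref{sec:center}, we find the exact power of $L$ that governs the
analytic center of the Lasso.

\begin{theorem}\label{thm:center}
Let $D=\Id$.
\begin{enumerate}
\item If $\Phi$ has rank $r\ge2$, then $\Lip(\bar x)\le n^{2r}L^{r-1}$.
\item For every $r\ge2$ and $\eps\in(0,\frac12]$, there is an $r\times(2r-1)$
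matrix $\Phi$ of rank $r$ such that
\[
  L\le\frac{2\sqrt r}{\eps}
  \qquad\text{and}\qquad
  \Lip(\bar x)\ge\Big(\frac{1-\eps}{2\eps}\Big)^{r-1}.
\]
\end{enumerate}
\end{theorem}

Letting $\eps\to0$ shows that the exponent $r-1$ is optimal. Taking
$\eps=\frac15$ gives $L\le10\sqrt r$ and $\Lip(\bar x)\ge2^{r-1}$.

One may hope that another gauge behaves better. Our main lower bound, proved in
Section~\ref{sec:gauge}, excludes all symmetric ones. It requires neither
smoothness nor separability.

\begin{theorem}\label{thm:gauge}
Let $D=\Id$ and $n\ge2$. Let $g:(0,\infty)^n\to\R$ be quasiconvex and invariant
under permutations of the coordinates. Suppose that each $\Phi$ with $n$ columns
is given a maximal selection $\sigma_\Phi$, and that $\sigma_\Phi(y)$ is the
unique minimizer of $g$ on $\Xl(y)\cap(0,\infty)^n$ whenever this set is
nonempty. Then there is a matrix $\Phi$ with $n$ columns and entries in
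$\{0,\frac17,\frac67,1\}$ such that
\[
  L\le14\sqrt n
  \qquad\text{and}\qquad
  \Lip(\sigma_\Phi)\ge\frac{2^{\lfloor(n-2)/100\rfloor}}{\sqrt n}.
\]
\end{theorem}

The matrix depends on $g$. The theorem applies, for instance, to the centers
defined by the gauges $(\sum_iz_i^\alpha)^{1/\alpha}$ with $\alpha<1$,
$\alpha\ne0$, and to the solution of maximal entropy.

The instability does not come from maximality. For any $D$, the Steiner point of
$\Xl(y)$ lies in the relative interior~\cite{Sch}, so it is a maximal selection
by~\cite{BJV}, and its Lipschitz constant is at most $\sqrt n\,L$. This argument
gives no margin. In Section~\ref{sec:finding}, we show that for the Lasso a
margin comparable to that of the analytic center is compatible with a bound
linear in $L$.

\begin{theorem}\label{thm:stable}
Let $D=\Id$. For every $\Phi$ there is a selection $\sigma$ with margin $1/(2n)$
such that
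\[
  \Lip(\sigma)\le\min\big(3\sqrt n\,L^2,\ C_nL\big),
\]
where $C_n$ depends only on $n$.
\end{theorem}

The exponent $1$ is optimal, because for injective $\Phi$ the only selection has
constant $L$. The first bound comes from an explicit formula. The second uses a
theorem of Fefferman and Shvartsman~\cite{FS}, and the resulting $C_n$ is very
large. Finally, we prove in Section~\ref{sec:analysis} that this improvement
does not extend to general dictionaries.

\begin{theorem}\label{thm:analysis}
For every $k\ge1$ and $\eps\in(0,\frac12]$, there are a coordinate projection
$\Phi:\R^{6k+3}\to\R^{2k+1}$ and a dictionary with $p=8k+3$ atoms and entries in
$\{0,\pm1,\pm\eps\}$ such that $L\le17\sqrt{2k+1}$, and every selection $\sigma$
with margin $\theta$ satisfies
\[
  \Lip(\sigma)\ge\frac{\theta-2^{-k}}{4\eps}.
\]
\end{theorem}

For $k\ge7$ we have $1/(2p)>2^{-k}$. Thus, for general $D$, no function of $L$
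and the dimensions bounds the Lipschitz constant of the analytic center, or even
that of the best selection with margin $1/(2p)$.

All these statements concern the worst case over $y$. We do not know whether
symmetry is needed in Theorem~\ref{thm:gauge}, or whether $C_n$ can be taken
polynomial in Theorem~\ref{thm:stable}.

\section{The Solution Map}\label{sec:map}

We first recall the standard passage from~\eqref{eq:p} to~\eqref{eq:p0}. Let
$N(b)$ be the optimal value of~\eqref{eq:p0}, with $N=+\infty$ outside
$\Img\Phi$. Minimizing~\eqref{eq:p} first on each fiber of $\Phi$ gives
\begin{equation}\label{eq:prox}
  \Xl(y)=\Xo\big(\mathrm{prox}_{\lambda N}(y)\big).
\end{equation}
A proximal map is $1$-Lipschitz, so $L\le\Lip(\Xo)$ for every $D$.

In the rest of this section, $D=\Id$, and $\phi_1,\dots,\phi_n$ are the columns
of $\Phi$. Given $\eta\in\R^q$ with $\norm{\Phi^*\eta}_\infty=1$, let
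$E=\{i:|\dotp{\eta}{\phi_i}|=1\}$, and let $A$ be the matrix with columns
$a_i=\dotp{\eta}{\phi_i}\phi_i$ for $i\in E$. Then $\dotp{\eta}{a_i}=1$. We call
$K=A\,\R_+^E$ a \emph{cell}, and for $b\in K$ we set
\[
  P(b)=\{z\in\R_+^E: Az=b\}.
\]

\begin{proposition}[Cells]\label{prop:cells}
There are finitely many cells, and they cover $\Img\Phi$. For $b\in K$, the sets
$\Xo(b)$ and $\Xl(b+\lambda\eta)$ are equal, and they are the image of $P(b)$
under the isometry given by $x_i=\dotp{\eta}{\phi_i}z_i$ on $E$ and $x_i=0$ off
$E$. Moreover, $\Lip(\Xo)=L\ge1$.
\end{proposition}

\begin{proof}
A cell is determined by $E$ and a choice of signs. If $\Phi x=b$, then
$\norm{x}_1\ge\dotp{\Phi^*\eta}{x}=\dotp{\eta}{b}$, with equality exactly on the
image of $P(b)$. This describes $\Xo(b)$ for $b\in K$. By linear programming
duality, every nonzero $b\in\Img\Phi$ admits an $\eta$ for which equality is
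attained, so the cells cover $\Img\Phi$.

For $x\in\Xo(b)$ and $y=b+\lambda\eta$, we have
$\Phi^*(y-\Phi x)=\lambda\Phi^*\eta\in\lambda\,\partial\norm{x}_1$. Hence
$x\in\Xl(y)$, and $\Xl(y)=\Xo(b)$ by~\eqref{eq:prox}. It follows that $\Xo$ is
$L$-Lipschitz on each cell. Cells are closed and convex, so a segment of
$\Img\Phi$ splits into finitely many segments, each contained in a cell.
Therefore $\Lip(\Xo)\le L$.

Finally, if $\norm{\phi_i}=1$, the choice $\eta=\phi_i$ shows that the unit
vector $e_i$ belongs to $\Xo(\phi_i)$. Since $\Xo(0)=\{0\}$, we get $L\ge1$.
\end{proof}

Our examples for the Lasso belong to one class. We say that $\Phi$ is
\emph{$\eps$-mixing} if its entries are nonnegative, each column sums to one,
every nonzero entry is at least $\eps$, and each unit vector of $\R^q$ is a
column. For such a matrix, the choice $\eta=\one$ gives
\begin{equation}\label{eq:mixing}
  \Xl(b+\lambda\one)=\{z\in\R^n_+:\Phi z=b\}\qquad\text{for all }b\ge0 .
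\end{equation}

\begin{proposition}[Mixing matrices]\label{prop:mixing}
If $\Phi\in\R^{q\times n}$ is $\eps$-mixing, then $L\le2\sqrt q/\eps$.
\end{proposition}

\begin{proof}
We have $\norm{\Phi x}_1\le\norm{x}_1$, and the unit columns show that
$N(b)=\norm{b}_1$. So $x\in\Xo(b)$ if and only if $\Phi x=b$ and, in each row
$k$, no two of the terms $\Phi_{kj}x_j$ have opposite signs.

Let $x\in\Xo(b)$, and let $b'$ differ from $b$ only in coordinate $k$, with
$b_kb_k'\ge0$. If $|b_k'|>|b_k|$, add $b_k'-b_k$ to the coefficient of a column
equal to $e_k$. Otherwise, $b_k'=tb_k$ with $t\in[0,1)$, and we multiply by $t$
every $x_j$ with $\Phi_{kj}>0$. This moves $x$ by at most $(1-t)|b_k|/\eps$ in
$\ell^1$ norm. We then restore the other rows with their unit columns, which
respects the signs and costs at most as much again. In both cases we reach a
point of $\Xo(b')$ within $\ell^1$ distance $2|b_k-b_k'|/\eps$ of $x$.

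For general $b'$, change one coordinate at a time, stopping at zero when a sign
changes. This gives
$d_H(\Xo(b),\Xo(b'))\le\frac2\eps\norm{b-b'}_1\le\frac{2\sqrt q}{\eps}\norm{b-b'}$.
\end{proof}

For instance, the matrix with columns $e_1$, $e_2$, $(\frac12,\frac12)$ and
$(\frac12+t,\frac12-t)$ has $L\le6\sqrt2$ for $0<t\le\frac16$. The inverse of
the submatrix formed by its last two columns is unbounded as $t\to0$. The
estimate by inverses of bases therefore does not imply the first part of
Theorem~\ref{thm:center}.

\section{The analytic center and proof of Theorem~\ref{thm:center}}
\label{sec:center}

Let $D=\Id$ and fix a cell $K$ of dimension $\rho\le r$. We identify its span
isometrically with $\R^\rho$, and we replace $\eta$ by its projection on this
span. Then $A$ has full row rank, $\norm{a_i}\le1$, $\dotp{\eta}{a_i}=1$, and
$P$ is $L$-Lipschitz on $K$. Since $\dotp{\eta}{b}=\sum_iz_i$ for $z\in P(b)$,
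the linear form $\eta$ is $\sqrt n\,L$-Lipschitz on $K$, so
\begin{equation}\label{eq:eta}
  \norm{\eta}\le\sqrt n\,L .
\end{equation}

Let $z(b)$ be the analytic center of $P(b)$. If $b$ is interior to $K$, then
$P(b)$ contains a positive vector, and $z=z(b)$ is characterized by
\begin{equation}\label{eq:kkt}
  z>0,\qquad Az=b,\qquad (1/z_i)_{i\in E}=A^*\omega\quad\text{for some }\omega\in\R^\rho .
\end{equation}
In particular, $\dotp{\omega}{b}=|E|\le n$. Put $Z=\diag(z)$, and let
$\tau_1\ge\dots\ge\tau_\rho$ be the singular values of $AZ$. The next lemma
turns the stability of the solution set into a lower bound on these numbers.

\begin{lemma}\label{lem:sing}
Let $b$ be interior to $K$ and $t>0$. If $T\subset E$ indexes $k$ linearly
independent columns and $z_i\ge t$ on $T$, then $\tau_k\ge t/(nL)$.
\end{lemma}

\begin{proof}
Let $z^0$ equal $t$ on $T$ and $0$ elsewhere, and let $b^0=Az^0$. Take $\delta$
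in the span of $(a_i)_{i\in T}$ with $\norm{\delta}<t/L$. We claim that
$b^0+\delta\in K$. Let $s$ be the largest number in $[0,1]$ with
$b^0+s\delta\in K$. Some $z'\in P(b^0+s\delta)$ satisfies
$\norm{z'-z^0}\le L\norm{\delta}<t$, so $z'$ is positive on $T$. As $\delta$ is
a combination of the columns in $T$, we can move further along $\delta$ without
leaving $K$. Hence $s=1$.

The same holds for $-\delta$, and $b-b^0=A(z-z^0)\in K$. So $b\pm\delta\in K$,
and we may choose $z^\pm\in P(b\pm\delta)$. By~\eqref{eq:kkt},
\[
  \sum_{i\in E}\frac{z_i^++z_i^-}{z_i}=2\dotp{\omega}{b}\le2n .
\]
Thus $u=\frac12Z^{-1}(z^+-z^-)$ satisfies $\norm{u}\le n$ and $AZu=\delta$. The
image under $AZ$ of the ball of radius $n$ therefore contains a $k$-dimensional
open ball of radius $t/L$ centered at $0$, which gives the result.
\end{proof}

\begin{proposition}\label{prop:deriv}
On the interior of $K$, the map $z$ is Lipschitz with constant at most
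\[
  \sqrt n\,L+2(\rho-1)\binom{n}{\rho}^{1/2}(nL)^{\rho-1}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:kkt} and the implicit function theorem, $z$ is smooth there, with
derivative $J=Z^2A^*(AZ^2A^*)^{-1}$. Call $B\subset E$ a basis if the submatrix
$A_B$ is square and invertible, and set
\[
  v_B=|\det A_B|\prod_{i\in B}z_i,
  \qquad
  V=\tau_1\cdots\tau_\rho=\Big(\sum_Bv_B^2\Big)^{1/2}.
\]
The last equality is the Cauchy--Binet formula. Together with Cramer's rule, the
same formula gives the classical identity (see~\cite{BT})
\begin{equation}\label{eq:jacobi}
  J\delta=\sum_B\frac{v_B^2}{V^2}\,A_B^{-1}\delta ,
\end{equation}
where $A_B^{-1}\delta$ is extended by zero outside $B$.

Fix a unit vector $\delta$ and a basis $B=\{i_1,\dots,i_\rho\}$ with
$z_{i_1}\ge\dots\ge z_{i_\rho}$. We have $\tau_1\ge z_{i_1}\norm{a_{i_1}}$, and
Lemma~\ref{lem:sing} gives $\tau_k\ge z_{i_k}/(nL)$ for $k\ge2$. Multiplying
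these inequalities, we obtain
\begin{equation}\label{eq:weight}
  \frac{\norm{a_{i_1}}}{|\det A_B|}\le(nL)^{\rho-1}\frac{V}{v_B}.
\end{equation}
Let $\xi=A_B^{-1}\delta$. For $i\ne i_1$, Cramer's rule and Hadamard's
inequality give $|\xi_i|\le\norm{a_{i_1}}/|\det A_B|$. The remaining entry is
determined by $\sum_i\xi_i=\dotp{\eta}{\delta}$. By~\eqref{eq:eta}
and~\eqref{eq:weight},
\[
  \norm{\xi}\le\norm{\xi}_1\le\sqrt n\,L+2(\rho-1)(nL)^{\rho-1}\frac{V}{v_B}.
\]
We insert this in~\eqref{eq:jacobi} and use
$\sum_Bv_B/V\le\binom n\rho^{1/2}$, which follows from the Cauchy--Schwarz
inequality.
\end{proof}

It remains to treat the boundary of the cell, where the support drops.

\begin{lemma}\label{lem:cont}
If points $b^\nu$ interior to $K$ converge to $b\in K$, then $z(b^\nu)\to z(b)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:deriv}, $z^\nu=z(b^\nu)$ has a limit $\hat z\in P(b)$.
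Let $u\in P(b)$, and choose $u^\nu\in P(b^\nu)$ converging to $u$.
By~\eqref{eq:kkt}, $\sum_iu_i^\nu/z_i^\nu=|E|$, so $u\le n\hat z$. Thus the
support $I$ of $\hat z$ is the maximal one. Since $u-\hat z$ lies in $\Ker A$
and vanishes off $I$, we have $\sum_{i\in I}(u_i-\hat z_i)/z_i^\nu=0$. In the
limit, $\sum_{i\in I}(u_i-\hat z_i)/\hat z_i=0$ for all $u\in P(b)$. This is the
optimality condition for the analytic center.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
\emph{Upper bound.} Since $(\rho-1)^2\le\rho!$, $L\ge1$ and $n\ge r\ge2$, the
constant of Proposition~\ref{prop:deriv} is at most
\[
  \sqrt n\,L+2n^{3\rho/2-1}L^{\rho-1}\le3n^{3r/2-1}L^{r-1}\le n^{2r}L^{r-1}.
\]
By Lemma~\ref{lem:cont}, the analytic center of $\Xo(b)$ obeys this bound on
each closed cell. Splitting segments as in Proposition~\ref{prop:cells} extends
the bound to $\Img\Phi$, and~\eqref{eq:prox} transfers it to $\bar x$.

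\emph{Lower bound.} Let $\Phi$ have the columns
\[
  e_1,\dots,e_r\qquad\text{and}\qquad \eps e_k+(1-\eps)e_{k+1}\quad(1\le k<r).
\]
It is $\eps$-mixing, so $L\le2\sqrt r/\eps$. For $\ell\in(0,\infty)^r$, put
\[
  u_k(\ell)=\Big(\frac{\eps}{\ell_k}+\frac{1-\eps}{\ell_{k+1}}\Big)^{-1},
  \qquad x(\ell)=(\ell,u(\ell))\in\R^{2r-1}.
\]
Then $x(\ell)$ satisfies~\eqref{eq:kkt} with $A=\Phi$ and $\omega_k=1/\ell_k$.
By~\eqref{eq:mixing}, $x(\ell)=\bar x(\Phi x(\ell)+\lambda\one)$. Hence every
directional derivative $\dot x=(\dot\ell,\dot u)$ of $\ell\mapsto x(\ell)$
satisfies
\begin{equation}\label{eq:tangent}
  \norm{\dot x}\le\Lip(\bar x)\,\norm{\Phi\dot x}.
\end{equation}
Here $\dot\ell$ is arbitrary and
$\dot u_k=\eps(u_k/\ell_k)^2\dot\ell_k+(1-\eps)(u_k/\ell_{k+1})^2\dot\ell_{k+1}$.
Take $\ell_k=t^k$ and let $t\to\infty$. Then $u_k/\ell_k\to1/\eps$ and
$u_k/\ell_{k+1}\to0$. So~\eqref{eq:tangent} holds whenever
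$\dot\ell_k=\eps\dot u_k$ for all $k<r$.

With $\gamma=(1-\eps)/(2\eps)$, choose
\[
  \dot u_k=\frac{(-\gamma)^{k-1}}{2\eps}\quad(k<r),
  \qquad \dot\ell_r=-(1-\eps)\dot u_{r-1}.
\]
The first entry of $\Phi\dot x$ is $2\eps\dot u_1=1$. For $1<k<r$, the $k$th
entry is $2\eps\dot u_k+(1-\eps)\dot u_{k-1}=0$, and the last entry vanishes
too. Therefore $\Lip(\bar x)\ge|\dot u_{r-1}|\ge\gamma^{r-1}$.
\end{proof}

\section{Other barriers and proof of Theorem~\ref{thm:gauge}}\label{sec:gauge}

The previous example is a chain in which each link amplifies a perturbation. For
a penalty that is not separable, a new link also changes the objective seen by
the old variables, and this could cancel the amplification. We therefore add two
identical links and switch the perturbation from one to the other. The new
variables are then almost permuted, and $g$ does not see a permutation.

Let $\mathcal M_k$ be the finite set of $\frac17$-mixing matrices with $k$
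columns, each of the form $e_a$ or $\frac17e_a+\frac67e_{a'}$. By
Proposition~\ref{prop:mixing}, every $\Phi\in\mathcal M_n$ has $L\le14\sqrt n$.
We may assume that $\sigma_\Phi$ is Lipschitz for all $\Phi\in\mathcal M_n$,
since otherwise the theorem holds.

Write $\oplus$ for the block diagonal sum. For $\Psi\in\mathcal M_k$ with
$k\le n$, and $b\ge0$, let $z_\Psi(b)$ consist of the first $k$ coordinates of
\[
  \sigma_{\Psi\oplus\Id_{n-k}}\big((b,0)+\lambda\one\big).
\]
By~\eqref{eq:mixing}, it is a point of maximal support in
$\{z\ge0:\Psi z=b\}$. For $\zeta\in\R_+^m$ with $k+m\le n$, define $F_\Psi$ by
\[
  z_{\Psi\oplus\Id_m}(b,\zeta)=(F_\Psi(b,\zeta),\zeta).
\]
These maps are continuous, and $F_\Psi(b,0)=z_\Psi(b)$.

\begin{lemma}\label{lem:axioms}
The following properties hold for all nonnegative data.
\begin{enumerate}
\item \emph{(Symmetry)} Equal columns of $\Psi$ have equal coefficients in
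$z_\Psi(b)$, and $F_\Psi(b,\zeta)$ is invariant under permutations of $\zeta$.
\item \emph{(Consistency)} Suppose that the first $k$ columns of
$\Psi^+\in\mathcal M_{k+m}$ are those of $\Psi$, extended by zero rows. If
$z_{\Psi^+}(b)=(z,\zeta)$, then $z=F_\Psi(\Psi z,\zeta)$.
\item \emph{(Transfer)} Suppose that columns $i,i',j$ of $\Psi$ are $e_a$,
$e_{a'}$ and $\frac17e_a+\frac67e_{a'}$, with $a\ne a'$. Then $z=z_\Psi(b)$
satisfies $z_j\ge\min(z_i,z_{i'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work with the full matrices in $\mathcal M_n$, and add $t>0$ to every coordinate
of the data, including those of the identity block. The solution sets then meet
$(0,\infty)^n$, so the selected points are unique minimizers of $g$. We prove
each property for these points. It passes to the limit $t\to0$ by continuity.

The first property follows from uniqueness and the symmetry of $g$. For the
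second, freeze all coordinates after the $k$th at their selected values. The
selected point still minimizes $g$ on the resulting slice, and this slice is a
solution set for $\Psi\oplus\Id_{n-k}$.

For the third, suppose that $z_j<\min(z_i,z_{i'})$. For small $s>0$, the point
\[
  z+\tfrac s7(e_j-e_i)+\tfrac{6s}7(e_j-e_{i'})
\]
is another positive solution. It is a convex combination of $z$ and of the two
vectors obtained from $z$ by exchanging coordinate $j$ with $i$ or with $i'$. By
symmetry and quasiconvexity, $g$ is no larger there than at $z$. This
contradicts uniqueness.
\end{proof}

Let $\Gamma_k$ be the largest Lipschitz constant of a map $z_\Psi$,
$\Psi\in\mathcal M_k$, restricted to the simplex $\{b\ge0:\sum_ab_a=1\}$, with
the $\ell^1$ norm on both sides. The sequence $(\Gamma_k)$ is nondecreasing,
since $z_{\Psi\oplus\Id_1}(b,0)=(z_\Psi(b),0)$. Taking $\Psi=\Id_2$ shows that
$\Gamma_2\ge1$.

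\begin{proposition}[Doubling]\label{prop:doubling}
If $k+100\le n$, then $\Gamma_{k+100}\ge2\Gamma_k$.
\end{proposition}

\begin{proof}
Write $\Gamma=\Gamma_{k+100}$. Fix $\Psi\in\mathcal M_k$, and let $F=F_\Psi$
with $m=100$. Let $b^0,b^1$ be positive points of the simplex with
$b^1-b^0=h(e_a-e_{a'})$, where $h>0$ and $a\ne a'$. We will show that
\begin{equation}\label{eq:goal}
  \norm{z_\Psi(b^1)-z_\Psi(b^0)}_1\le\Gamma h=\tfrac12\Gamma\norm{b^1-b^0}_1 .
\end{equation}
This suffices. Indeed, any two positive points of the simplex are joined by
finitely many such transfers whose $\ell^1$ lengths add up to their distance,
and $z_\Psi$ is continuous up to the boundary.

\emph{The two links.} Form $\Psi^+\in\mathcal M_{k+100}$ by adding two rows
$\alpha,\alpha'$ and the columns
\[
  e_\alpha,\quad 49\text{ copies of }\tfrac17e_\alpha+\tfrac67e_a,
  \qquad
  e_{\alpha'},\quad 49\text{ copies of }\tfrac17e_{\alpha'}+\tfrac67e_{a'} .
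\]
Let columns $i$ and $i'$ of $\Psi$ be $e_a$ and $e_{a'}$. For $b$ in the segment
$[b^0,b^1]$, some solution of $\Psi z=b$, $z\ge0$, is positive at $i$ and $i'$.
By maximality, so is $F(b,0)$. By continuity and compactness, these two
coordinates of $F$ exceed some $\beta>0$ on a neighborhood $U$ of
$[b^0,b^1]\times\{0\}$ in the domain of $F$.

For a large integer $M$, put $\delta=h/(6M+7h)$ and
\[
  c^t=(1-7\delta)b^0+6t\delta(e_a-e_{a'}),\qquad t=0,\dots,M,
\]
so that $c^M=(1-7\delta)b^1$. Let $\zeta^*\in\R^{100}$ equal $\delta/7$ on the
first group of $49$ copies and $0$ elsewhere. Each $(c^t,\zeta^*)$ lies in the
simplex.

\emph{One step.} Fix $t<M$, and let
$c=c^t+6\delta e_a=c^{t+1}+6\delta e_{a'}$. The data $(c,\delta,0)$ and
$(c,0,\delta)$ lie in the simplex, at $\ell^1$ distance $2\delta$. Let
$(z,\zeta)$ and $(z',\zeta')$ be their images under $z_{\Psi^+}$. Then
\begin{equation}\label{eq:switch}
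  \norm{z-z'}_1\le2\delta\Gamma .
\end{equation}

Consider $(z,\zeta)$. Row $\alpha'$ forces the last $50$ entries of $\zeta$ to
vanish. Let $\ell$ be the coefficient of $e_\alpha$. By symmetry, the first $49$
copies have a common coefficient $u$. Row $\alpha$ and the old rows read
\[
  \ell+7u=\delta,\qquad \Psi z=c-42u\,e_a=c^t+6\ell e_a .
\]
By consistency, $z=F(\Psi z,\zeta)$. For $M$ large, uniformly in $t$, the point
$(\Psi z,\zeta)$ lies in $U$ and $u\le\delta/7<\beta$. Hence $z_i>u$, and the
transfer property gives $\ell\le u\le\delta/7$.

The point $(\Psi z,\zeta)$ lies in the simplex, because all columns sum to one.
Its $\ell^1$ distance to $(c^t,\zeta^*)$ is
\[
  6\ell+\ell+49(\delta/7-u)=14\ell\le2\delta .
\]
As $\Psi\oplus\Id_{100}\in\mathcal M_{k+100}$, we get
$\norm{z-F(c^t,\zeta^*)}_1\le2\delta\Gamma$. The same argument applies to
$(z',\zeta')$ with the two links exchanged. Since $F$ ignores the order of its
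second argument, it gives $\norm{z'-F(c^{t+1},\zeta^*)}_1\le2\delta\Gamma$.
Together with~\eqref{eq:switch},
\[
  \norm{F(c^{t+1},\zeta^*)-F(c^t,\zeta^*)}_1\le6\delta\Gamma .
\]

\emph{Summation.} Adding over $t$, we obtain
$\norm{F(c^M,\zeta^*)-F(c^0,\zeta^*)}_1\le6M\delta\Gamma\le\Gamma h$. As
$M\to\infty$, we have $c^0\to b^0$, $c^M\to b^1$ and $\zeta^*\to0$. This
proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
By Proposition~\ref{prop:doubling}, $\Gamma_n\ge2^{\lfloor(n-2)/100\rfloor}$.
Take $\Phi\in\mathcal M_n$ attaining $\Gamma_n$. Passing from $\ell^1$ norms to
Euclidean norms loses at most a factor $\sqrt n$.
\end{proof}

\section{Finding a Stable Maximal Solution}\label{sec:finding}

Let $D=\Id$. We make each entry as large as possible separately, in a stable
way, and then average. We use two known selection results.

The first concerns the Steiner point of a nonempty compact convex set
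$C\subset\R^n$,
\[
  \st(C)=\mathbb E\Big[\xi\,\max_{x\in C}\dotp{\xi}{x}\Big],
\]
where $\xi$ is a standard Gaussian vector. It belongs to $C$~\cite{Sch}. For a
unit vector $v$ we have $\mathbb E[\norm{\xi}\,|\dotp{\xi}{v}|]\le\sqrt n$, so
\begin{equation}\label{eq:steiner}
  \norm{\st(C)-\st(C')}\le\sqrt n\,d_H(C,C').
\end{equation}
The second is a case of the finiteness principle for Lipschitz selections.

\begin{theorem}[Fefferman and Shvartsman~\cite{FS}]\label{thm:FS}
Let $G$ map a metric space to nonempty compact convex subsets of $\R^n$. Suppose
that the restriction of $G$ to every set of at most $2^{n+1}$ points has a
$\Lambda$-Lipschitz selection. Then $G$ has a $\gamma_n\Lambda$-Lipschitz
selection, where $\gamma_n$ depends only on $n$.
\end{theorem}

Fix $e\in\{\pm e_1,\dots,\pm e_n\}$. For $b\in\Img\Phi$, set
\[
  m(b)=\max\Big(0,\max_{x\in\Xo(b)}\dotp{e}{x}\Big),\qquad
  Q(b,t)=te+\Xo(b-t\Phi e),\qquad G(b)=Q(b,m(b)).
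\]
By Proposition~\ref{prop:cells}, both $m$ and $Q(\cdot,t)$ are $L$-Lipschitz.
The following lemma is where $D=\Id$ is used. It says that a lower bound on one
entry amounts to a shift of the data.

\begin{lemma}\label{lem:shift}
If $0<t\le m(b)$, then $Q(b,t)=\{x\in\Xo(b):\dotp{e}{x}\ge t\}$.
\end{lemma}

\begin{proof}
Whenever $\Phi x'=b-t\Phi e$, we have
\begin{equation}\label{eq:tri}
  N(b)\le\norm{x'+te}_1\le\norm{x'}_1+t .
\end{equation}
Let $x\in\Xo(b)$ satisfy $\dotp{e}{x}\ge t$; such an $x$ exists. Then
$\norm{x-te}_1=N(b)-t$. By~\eqref{eq:tri}, $N(b-t\Phi e)=N(b)-t$ and
$x\in Q(b,t)$. Conversely, if $x'\in\Xo(b-t\Phi e)$, both inequalities
in~\eqref{eq:tri} are equalities. The first gives $x'+te\in\Xo(b)$, and the
second gives $\dotp{e}{x'}\ge0$.
\end{proof}

Since $Q(b,0)=\Xo(b)$, the sets $Q(b,t)$ decrease as $t$ runs through
$[0,m(b)]$. In particular, $G(b)\subset\Xo(b)$.

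\begin{proposition}\label{prop:G}
The map $G$ has a selection with Lipschitz constant at most
$\min(3\sqrt n\,L^2,C_nL)$.
\end{proposition}

\begin{proof}
Since $\norm{\Phi e}\le1$ and $L\ge1$, the definition of $G$ gives
$\Lip(G)\le L+L(1+L)\le3L^2$. By~\eqref{eq:steiner}, the selection
$\st\circ\,G$ satisfies the first bound.

For the second, observe that $m(b')\ge m(b)$ implies $G(b')\subset Q(b',m(b))$.
Hence
\begin{equation}\label{eq:onesided}
  m(b')\ge m(b),\quad x'\in G(b')
  \qquad\Longrightarrow\qquad
  \operatorname{dist}(x',G(b))\le L\norm{b-b'} .
\end{equation}
Take points $b^1,\dots,b^M$, ordered so that $m(b^1)\ge\dots\ge m(b^M)$. Choose
any $x^1\in G(b^1)$. For $j\ge2$, let $b^\pi$ be nearest to $b^j$ among
$b^1,\dots,b^{j-1}$. By~\eqref{eq:onesided}, we can choose $x^j\in G(b^j)$ with
$\norm{x^j-x^\pi}\le L\norm{b^j-b^\pi}$. If the first $j-1$ choices are
$\Lambda$-Lipschitz, then for $l<j$,
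\[
  \norm{x^j-x^l}\le L\norm{b^j-b^\pi}+\Lambda\norm{b^\pi-b^l}
  \le(L+2\Lambda)\norm{b^j-b^l}.
\]
By induction, the $M$ choices are $2^ML$-Lipschitz. Theorem~\ref{thm:FS} now
gives the second bound with $C_n=2^{2^{n+1}}\gamma_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For each of the $2n$ vectors $e$, let $\sigma_e$ be the selection given by
Proposition~\ref{prop:G}, and set
\[
  \sigma(y)=\frac1{2n}\sum_e\sigma_e\big(\mathrm{prox}_{\lambda N}(y)\big).
\]
By~\eqref{eq:prox} and convexity, $\sigma(y)\in\Xl(y)$, and $\sigma$ has the
required Lipschitz constant. Fix $i$. The $i$th entries of the $2n$ terms do not
take both signs. By Lemma~\ref{lem:shift}, one of the two terms with $e=\pm e_i$
has an $i$th entry of magnitude $\max_{x\in\Xl(y)}|x_i|$. So $\sigma$ has margin
$1/(2n)$.
\end{proof}

\section{General dictionaries and proof of Theorem~\ref{thm:analysis}}
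\label{sec:analysis}

The construction iterates a familiar phenomenon: the barycenter of a flat
triangle need not be close to the midpoint of the segment it approximates. We
stack such triangles at scales $1,\eps,\dots,\eps^k$, and let the data choose
the side to which each one leans.

Write $x=(b,u)$ and $\Phi x=b$. With $j\in\{1,2\}$, the observed part
$b\in\R^{2k+1}$ consists of $b_0$ and the $b_{l,j}$, $1\le l\le k$. The hidden
part $u\in\R^{4k+2}$ consists of the $s_{l,j}$, $0\le l\le k$, and the
$w_{l,j}$, $1\le l\le k$. Define the linear forms
\[
  S_l=s_{l,1}+s_{l,2},\qquad v_{l,j}=S_l+w_{l,j}-\eps s_{l-1,j},
\]
and let the atoms of $D$ be the $8k+3$ linear forms that appear in
\[
  \norm{D^*x}_1=\norm{u}_1+|b_0-\dotp{\one}{u}|
  +\sum_{l=1}^k\sum_{j=1}^2\big(|v_{l,j}|+|b_{l,j}-v_{l,j}|\big).
\]
We have $\norm{D^*x}_1\ge\max(\norm{u}_1,\norm{b}_1)$, so $D^*$ is injective.
Taking $u=0$ shows that $N(b)=\norm{b}_1$. By the equality case of the triangle
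inequality, if $b_0\ge0$ then $(b,u)\in\Xo(b)$ exactly when
\begin{equation}\label{eq:tower}
  u\ge0,\qquad\dotp{\one}{u}\le b_0,\qquad
  v_{l,j}\in\conv\{0,b_{l,j}\}\quad\text{for all }l,j .
\end{equation}
Moreover, $\Xo(-b)=-\Xo(b)$.

\begin{proposition}\label{prop:tower}
For every $\eps\in(0,\frac12]$, this problem has $L\le17\sqrt{2k+1}$.
\end{proposition}

\begin{proof}
We show that $d_H(\Xo(b),\Xo(b'))\le17\norm{b-b'}_1$. By symmetry, and by
splitting the segment $[b,b']$, we may assume that $b_0,b_0'\ge0$. Let $u$
satisfy~\eqref{eq:tower}, and put $\Delta=\sum_{l,j}|b_{l,j}-b'_{l,j}|$. Let
$\tilde v_{l,j}$ be the point of $\conv\{0,b'_{l,j}\}$ nearest to $v_{l,j}$, so
that $\norm{\tilde v-v}_1\le\Delta$. Write
$c_{l,j}=\eps s_{l-1,j}+v_{l,j}=S_l+w_{l,j}\ge0$.

Set $s'_{0,j}=s_{0,j}$, and define for $l=1,\dots,k$
\[
  c'_{l,j}=\max(0,\eps s'_{l-1,j}+\tilde v_{l,j}),\qquad
  S'_l=\min(S_l,c'_{l,1},c'_{l,2}),\qquad
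  w'_{l,j}=c'_{l,j}-S'_l ,
\]
with $(s'_{l,1},s'_{l,2})$ the multiple of $(s_{l,1},s_{l,2})$ whose sum is
$S'_l$. The resulting vector $u'$ is nonnegative. Its forms
$v'_{l,j}=\max(-\eps s'_{l-1,j},\tilde v_{l,j})$ lie between $0$ and
$\tilde v_{l,j}$, hence in $\conv\{0,b'_{l,j}\}$.

Let $d_0=0$ and $d_l=\sum_j|c'_{l,j}-c_{l,j}|$. Since $S_l\le\min_jc_{l,j}$, we
have
\[
  \sum_j|s'_{l,j}-s_{l,j}|=S_l-S_l'\le d_l,\qquad
  \sum_j|w'_{l,j}-w_{l,j}|\le3d_l,\qquad
  d_l\le\eps d_{l-1}+\sum_j|\tilde v_{l,j}-v_{l,j}| .
\]
Thus $\sum_ld_l\le2\Delta$ and $\norm{u'-u}_1\le8\Delta$. Finally, multiply $u'$
by the largest factor in $[0,1]$ that makes its sum at most $b_0'$. This moves
it by at most $8\Delta+|b_0-b_0'|$ in $\ell^1$ norm, and the result $u''$
satisfies~\eqref{eq:tower} for $b'$. Altogether,
$\norm{(b',u'')-(b,u)}_1\le17\norm{b-b'}_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analysis}]
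Let $\sigma$ have margin $\theta$ and Lipschitz constant $\Lambda<\infty$. Since
$N=\norm{\cdot}_1$, formula~\eqref{eq:prox} gives $\Xl(b+\lambda\one)=\Xo(b)$
for $b\ge0$. We call $\sigma(b+\lambda\one)$ the point selected at $b$.

Let $b^0$ have $b_0=1$ and all other coordinates zero. Given $b^{l-1}$, choose
$j_l$ such that $s_{l-1,j_l}\le s_{l-1,3-j_l}$ in the point selected at
$b^{l-1}$. Obtain $b^l$ by raising the coordinate $b_{l,3-j_l}$ from $0$ to
$\eps^l$. Then $\norm{b^k-b^{l-1}}\le2\eps^l$ for $1\le l\le k$.

Now consider the point selected at $b^k$. By the choice of $j_l$ and the
Lipschitz bound, it satisfies
\[
  s_{l-1,j_l}\le\tfrac12S_{l-1}+2\Lambda\eps^l .
\]
Since $b^k_{l,j_l}=0$, we have $v_{l,j_l}=0$, so $S_l\le\eps s_{l-1,j_l}$. The
numbers $T_l=S_l/\eps^l$ therefore satisfy $T_0\le1$ and
$T_l\le\frac12T_{l-1}+2\Lambda\eps$. Hence
\begin{equation}\label{eq:Tk}
  T_k\le2^{-k}+4\Lambda\eps .
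\end{equation}

On the other hand, take either value of $j_{k+1}\in\{1,2\}$. Let
$s_{l,j_{l+1}}=\eps^l/2$ for $0\le l\le k$, and let all other entries of $u$
vanish. Then $\dotp{\one}{u}\le1$, $v_{l,j_l}=0$ and $v_{l,3-j_l}=\eps^l/2$, so
this $u$ satisfies~\eqref{eq:tower} for $b^k$. Thus each of the entries
$s_{k,1}$ and $s_{k,2}$ of $D^*x$ reaches $\eps^k/2$ on the solution set. The
margin forces both to be at least $\theta\eps^k/2$ in the selected point, so
$T_k\ge\theta$. With~\eqref{eq:Tk}, this gives
$\Lambda\ge(\theta-2^{-k})/(4\eps)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMO} Y.~Afek, Y.~Mansour and Z.~Ostfeld,
\emph{Convergence complexity of optimistic rate-based flow-control algorithms},
J. Algorithms, 30 (1999).

\bibitem{AT} A.~Ali and R.~J.~Tibshirani,
\emph{The generalized lasso problem and uniqueness},
Electron. J. Stat., 13 (2019); arXiv:1805.07682.

\bibitem{Bar} A.~Barbara,
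\emph{Strict quasi-concavity and the differential barrier property of gauges in
linear programming}, Optimization, 64 (2015).

\bibitem{BJV} A.~Barbara, A.~Jourani and S.~Vaiter,
\emph{Maximal solutions of sparse analysis regularization},
J. Optim. Theory Appl., 180 (2019); arXiv:1703.00192.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle,
\emph{A geometric property of the least squares solution of linear equations},
Linear Algebra Appl., 139 (1990).

\bibitem{BBH} A.~Berk, S.~Brugiapaglia and T.~Hoheisel,
\emph{LASSO reloaded: a variational analysis perspective with applications to
compressed sensing}, SIAM J. Math. Data Sci., 5 (2023).

\bibitem{DV} X.~Dupuis and S.~Vaiter,
\emph{The geometry of sparse analysis regularization},
SIAM J. Optim., 33 (2023); arXiv:1907.01769.

\bibitem{FS} C.~Fefferman and P.~Shvartsman,
\emph{Sharp finiteness principles for Lipschitz selections},
Geom. Funct. Anal., 28 (2018).

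\bibitem{HSZ} A.~G.~Holder, J.~F.~Sturm and S.~Zhang,
\emph{Marginal and parametric analysis of the central optimal solution},
INFOR, 39 (2001).

\bibitem{MS} O.~L.~Mangasarian and T.-H.~Shiau,
\emph{Lipschitz continuity of solutions of linear inequalities, programs and
complementarity problems}, SIAM J. Control Optim., 25 (1987).

\bibitem{Sch} R.~Schneider,
\emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed.,
Cambridge University Press, 2014.

\bibitem{Ste} G.~W.~Stewart,
\emph{On scaled projections and pseudoinverses},
Linear Algebra Appl., 112 (1989).

\bibitem{Tib} R.~J.~Tibshirani,
\emph{The lasso problem and uniqueness}, Electron. J. Stat., 7 (2013).

\bibitem{YYZ} P.~Yang, W.~Yao and J.~Zhang,
\emph{A composite representation theorem for solution mappings in regularized
composite optimization with applications to Hausdorff Lipschitz stability},
arXiv:2610.17105, 2026.

\end{thebibliography}

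\end{document}
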